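# Distinguishing Infinitely Many Phylogenetic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The varieties of all $n$-leaf phylogenetic networks lie in one finite-dimensional space. We ask whether there are finitely many of them. For orchard networks we show that there are, but in general there are not. We construct an infinite sequence of networks on twelve leaves that are pairwise distinguishable under the Jukes–Cantor model and both Kimura models. A single rational function of the site pattern probabilities determines the number of reticulations of every network in the sequence, whatever the branch lengths and inheritance probabilities.

## 1. Introduction

A Markov model on a phylogenetic network describes the evolution of a DNA site in the presence of hybridization or gene transfer. The Zariski closure of the resulting site pattern distributions is an irreducible variety $\mathcal V_{\mathcal N}$. Two networks are *distinguishable* when neither of their varieties contains the other. Gross and Long [9] introduced this notion for networks. They found that the 4-leaf Jukes–Cantor networks with at most one reticulation give exactly 21 varieties, and they computed the containment poset. They also suggested that identifiability might deteriorate as reticulations are added.

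Their identifiability theorem has been extended to the Kimura models [11], to level-1 networks [10], and to a class of level-2 networks [4]. For level-1 networks, it is now known at all nondegenerate parameter values, up to the orientation of triangles [2]. Containments between level-1 varieties are studied for general equivariant models in [3]. In all these classes the number of reticulations is bounded in terms of the number of leaves, so each result compares finitely many networks at a time.

In this paper we drop that bound and ask: *is the poset of all $n$-leaf network varieties finite?* We have not found this question in the literature, but there are reasons to expect a positive answer. Chains in the poset have bounded length, and a large network has many more parameters than there are site patterns. Several local modifications of a network are known to leave its model unchanged [14]. Moreover, Bayesian networks whose hidden variables have unrestricted state spaces give only finitely many models on a fixed set of observed variables [6].

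Our main result is that the answer is negative. We write JC, K2P and K3P for the Jukes–Cantor, Kimura 2-parameter and Kimura 3-parameter models. We call a choice of parameters *positive* if all inheritance probabilities lie in $(0,1)$ and all transition matrices have positive entries and positive eigenvalues. For JC, the condition on the matrices says that branch lengths are positive and finite.

**Theorem 1.1.** *Let $n\ge 12$. There are binary $n$-leaf networks $\mathcal N_1,\mathcal N_2,\dots$, where $\mathcal N_m$ has $4m$ reticulations, and two polynomials $\Phi_0,\Phi_1$ in the site pattern probabilities, such that*
$$\Phi_1\neq 0\qquad\text{and}\qquad \Phi_0=(-2)^m\,\Phi_1$$
*for every $m$ and every positive choice of JC, K2P or K3P parameters on $\mathcal N_m$. Under each model, these networks are therefore pairwise distinguishable, and no two produce the same distribution from positive parameters. They are all stack-free, triangle-free and tree-based.*

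Thus no function of the number of taxa bounds the number of reticulations in an identifiable class. The expected finiteness does hold for orchard networks, which include all tree-child networks and may have arbitrarily many reticulations.

**Theorem 1.2.** *Under JC, K2P or K3P, every $n$-leaf orchard network has the same variety as an orchard network with fewer than $4^{n-1}$ reticulations. In particular, there are finitely many $n$-leaf orchard varieties.*

Ranks of flattenings are a standard source of network invariants [3], but they take only finitely many values. We instead normalize a flattening and compare two of its nonzero minors. No step of the proof requires a computer.

Section 2 defines the networks and their distributions, and Section 3 describes the Fourier coordinates in terms of paths. The two theorems are proved in Section 4. Section 5 lists consequences and open problems.

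## 2. Phylogenetic Networks

A *network* is a rooted acyclic digraph with labeled leaves and no parallel edges. Its root has outdegree two and its leaves have indegree one. Every other vertex is a *tree vertex* (indegree one, outdegree two) or a *reticulation* (indegree two, outdegree one). We picture edges as pointing downward.

A network is *stack-free* if no edge joins two reticulations, and *triangle-free* if it has no undirected 3-cycle. It is *tree-based* if it has a rooted spanning tree with the same leaves. Every stack-free network is tree-based [8].

A network is *orchard* [5, 12] if it can be built from a 2-leaf tree by repeating the following operations.

(a) Replace a leaf by a tree vertex with two leaf children.

(b) Subdivide two distinct pendant edges and add an edge from one new vertex to the other.

### 2.1. The networks $\mathcal N_m$

Let $\mathcal I=\{1,2,3,4,5,*\}$, with the numbers read modulo 5, and set $Q_t=(2t-1,2t)$. Thus
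$$Q_1=(1,2),\quad Q_2=(3,4),\quad Q_3=(5,1),\quad Q_4=(2,3),\quad Q_5=(4,5),$$
and consecutive pairs are disjoint. Fix a rooted binary tree $\mathcal T$ with six leaves $v_i$, $i\in\mathcal I$.

**Definition 2.1.** For $m\geq 1$, the network $\mathcal N_m$ has six *upper* and six *lower* leaves, each set indexed by $\mathcal I$. It is obtained from $\mathcal T$ as follows.

1. Join each $v_i$ to the upper leaf $i$.
2. For $i=1,\dots,5$, join $v_{i-2m}$ to the lower leaf $i$. This edge, with its later subdivisions, is *track $i$*.
3. For $t=1,\dots,m$, add a path $\alpha_t\to\alpha_t'\to\beta_t\to\beta_t'$ on four new vertices.
4. Add the edges $v_*\to\beta_m$ and $\alpha'_t\to\beta_{t-1}$ for $t=1,\dots,m$, where $\beta_0$ is the lower leaf $*$. We call these edges *bonds*.
5. For $t=m,m-1,\dots,1$ in turn, subdivide the lowest edge of each of the four tracks in $Q_{t+1}$ and $Q_t$. Add edges from the two new vertices on $Q_{t+1}$ to $\alpha_t$, and from $\beta'_t$ to the two new vertices on $Q_t$.

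The eight vertices belonging to the index $t$ form *block $t$*, which has the shape
$$Q_{t+1}\ \rightrightarrows\ \alpha_t\to\alpha'_t\to\beta_t\to\beta'_t\ \rightrightarrows\ Q_t .$$
A bond enters the block from above at $\beta_t$, and another leaves it downward from $\alpha_t'$. Block 1 is the lowest block.

**Lemma 2.2.** *The network $\mathcal N_m$ has $4m$ reticulations and is stack-free and triangle-free.*

*Proof.* The reticulations of block $t$ are $\alpha_t$, $\beta_t$ and the two vertices on $Q_t$. The children of the first two are tree vertices. The children of the last two are tree vertices of block $t-1$, or leaves if $t=1$. So the network is stack-free.

A triangle would contain a reticulation with adjacent parents. The parents of $\alpha_t$ lie on different tracks and are not adjacent. Every other reticulation has a parent of the form $\alpha'_t$ or $\beta'_t$, and no neighbor of such a vertex is a tree vertex. ∎

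### 2.2. The distribution on a network

Identify the four bases with $G=\mathbb Z_2\times\mathbb Z_2$. Under K3P, each edge $e$ carries a probability distribution $p_e$ on $G$, and changes the state $x$ to $y$ with probability $p_e(x+y)$. The submodels K2P and JC require two, respectively all three, of the values $p_e(g)$ with $g\ne0$ to agree.

The state at the root is uniform. Each reticulation independently selects an incoming edge $e$, with *inheritance probability* $\delta_e$, and receives its state along that edge. For all other edges we put $\delta_e=1$. We write $X_v$ for the state at $v$. The joint distribution at the leaves is the mixture of displayed trees used in [9]; see [14] for this description as a graphical model.

## 3. Fourier Coordinates and Paths

For $g\in G$, let $\chi_g(x)=(-1)^{g\cdot x}$. For tuples, let $\chi_{\mathbf g}(\mathbf x)=\prod_i\chi_{g_i}(x_i)$. The *Fourier coordinate* $q_{\mathbf g}$ is the expectation of $\chi_{\mathbf g}$ at the leaves. These coordinates are an invertible linear transform of the site pattern probabilities. We have $q_{\mathbf 0}=1$, and $q_{\mathbf g}=0$ unless $\sum g_i=0$. Hence $\dim\mathcal V_{\mathcal N}<4^{n-1}$.

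Define the *weight* of an edge by $w_e(0)=1$ and
$$w_e(g)=\delta_e\sum_{x\in G}p_e(x)\chi_g(x)\qquad(g\ne0).$$
The sum is an eigenvalue of the transition matrix, so positive parameters give $0<w_e(g)<1$ for $g\neq0$.

We will use the monomial parameterization of a tree [7]. If labels $g_v$ with sum zero are placed on the vertices of a tree, then
$$\mathbb E\prod_v\chi_{g_v}(X_v)=\prod_e w_e(g_e),\tag{1}$$
where $g_e$ is the sum of the labels on either side of $e$.

### 3.1. The transfer matrix

In $\mathcal N_m$, let $U,Y,Z\in G^{\mathcal I}$ be the states at the upper leaves, the lower leaves and the vertices $v_i$, respectively. We view $\mathbf g\in G^{\mathcal I}$ as a *configuration* that has a *token* of *color* $g_i$ at each position $i$ with $g_i\ne0$. Since $Y$ is independent of $U$ given $Z$, there is a unique matrix $P$, the *transfer matrix*, with
$$\mathbb E[\chi_{\mathbf g}(Y)\mid Z,U]=\sum_{\mathbf k\in G^{\mathcal I}}P[\mathbf k,\mathbf g]\,\chi_{\mathbf k}(Z).\tag{2}$$

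**Lemma 3.1.** *Suppose $\mathbf g$ and $\mathbf k$ have the same number of tokens. Then $P[\mathbf k,\mathbf g]$ is the total weight of the families of vertex-disjoint upward paths that carry the configuration $\mathbf g$ on the lower leaves to the configuration $\mathbf k$ on the $v_i$. Tokens keep their colors, and a token of color $g$ contributes a factor $w_e(g)$ for each edge $e$ that it uses.*

*Proof.* Let $g\neq 0$. Given the states of all vertices that are neither $v$ nor below $v$, the expectation of $\chi_g(X_v)$ is $\sum_{e=uv}w_e(g)\chi_g(X_u)$. Starting from $\chi_{\mathbf g}(Y)$, apply this identity vertex by vertex, treating children before parents. Each application moves a token to a parent. Since $\chi_g\chi_h=\chi_{g+h}$, two tokens that reach the same vertex become one token or none. No step creates a token. So the number of tokens is preserved exactly in the terms where no two paths meet. ∎

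## 4. Finite and Infinite Families of Network Varieties

### 4.1. Orchard networks

*Proof of Theorem 1.2.* Suppose $\mathcal N'$ arises from $\mathcal N$ by operation (a) or (b). Subdividing an edge does not change a variety, because weights multiply along paths. We may therefore regard the operation as attaching new edges below the leaves of $\mathcal N$. The distribution on $\mathcal N'$ is then obtained from that on $\mathcal N$ by a linear map $\Lambda_\eta$ that depends only on the operation and the new parameters $\eta$. Hence
$$\mathcal V_{\mathcal N'}=\overline{\textstyle\bigcup_\eta\Lambda_\eta(\mathcal V_{\mathcal N})}$$
depends only on $\mathcal V_{\mathcal N}$ and the operation.

Put identity matrices on the new edges. For (a), the map $\Lambda_\eta$ is then injective, so the dimension does not decrease. For (b), giving the added edge inheritance probability zero makes $\Lambda_\eta$ the identity, so $\mathcal V_{\mathcal N}\subseteq\mathcal V_{\mathcal N'}$. By irreducibility, (b) either leaves the variety unchanged or increases its dimension.

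Now omit from the construction of an orchard network every operation (b) that leaves the variety unchanged. The final variety is the same, and fewer than $4^{n-1}$ operations (b) remain. ∎

### 4.2. Recovering the transfer matrix

From now on we work with positive K3P parameters on the networks $\mathcal N_m$. These include the positive JC and K2P parameters.

Call a function of $m$ and the parameters *observable* if it equals a quotient of two fixed polynomials in the Fourier coordinates, with a denominator that is nonzero for all $m$ and all positive parameters. Sums and products of observables are observable, as is the reciprocal of an observable that never vanishes.

For a positive function $f$ on $G$ with $f(0)=1$, put
$$\omega_f(g,h)=\frac{f(g)f(h)}{f(g+h)}.$$
Let $u_i$ be the weight function of the edge from $v_i$ to the upper leaf $i$.

**Lemma 4.1.** *Each $\omega_{u_i}(g,h)$ is observable.*

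*Proof.* In the unrooted tree spanned by the upper leaves, let $v$ be the degree-three vertex nearest to the upper leaf $o_1=i$. Choose upper leaves $o_2,o_3$ in the other two branches at $v$. Let $\ell_r$ be the product of the weights on the path from $v$ to $o_r$, and $f$ the product on the path from $v$ to $v_i$. Then $\ell_1=fu_i$, and $0<f(g)<1$ for $g\ne0$.

Write $q(h_1,h_2,h_3)$ for the coordinate with label $h_r$ at $o_r$ and zero elsewhere. By (1),
$$\omega_{\ell_1}(g,h)=\frac{q(g,g,0)\,q(h,0,h)}{q(g+h,g,h)}$$
is observable. Since $\omega_{\ell_1}=\omega_f\,\omega_{u_i}$, it suffices to show that $\omega_f$ is observable.

Fix $g\ne0$ and let $h_1+h_2+h_3=g$. Let $q_g(h_1,h_2,h_3)$ be the sum of the six coordinates that have label $h_r$ at $o_r$, label $g$ at one lower leaf, and zero elsewhere. Equation (2) and Lemma 3.1 give
$$q_g(h_1,h_2,h_3)=\sum_{j\in\mathcal I}c_j\,\mathbb E\Big[\chi_g(X_{v_j})\prod_{r=1}^3\chi_{h_r}(X_{o_r})\Big],$$
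where $c_j>0$ is the total weight, in color $g$, of the paths from $v_j$ to the lower leaves.

Divide this equation by the positive observable
$$\omega_{\ell_1}(g,h_1)\,q(g+h_1,h_2,h_3)=\ell_1(g)\,\ell_1(h_1)\ell_2(h_2)\ell_3(h_3).$$
If $v_j$ lies in the branch containing $o_r$, then by (1) the resulting term depends on $(h_1,h_2,h_3)$ only through $h_r$. The first branch contains only $v_i$, and its term is $\tau_gf(g+h_1)/f(h_1)$ with $\tau_g=c_i/\ell_1(g)>0$.

Now fix $h_1=h$ and average over the four choices of $(h_2,h_3)$. Each of $h_2$ and $h_3$ runs through $G$, so we obtain an observable
$$F_g(h)=\tau_g\,\frac{f(g+h)}{f(h)}+\kappa_g,$$
where $\kappa_g$ does not depend on $h$. For distinct nonzero $g$ and $h$, set
$$d_{g,h}=F_g(h)-F_g(g)=\tau_g\,\frac{f(g)f(g+h)-f(h)}{f(g)f(h)},$$
$$e_{g,h}=F_g(0)-F_g(g+h)=\omega_f(g,h)\,d_{g,h}.$$
If $d_{g,h}=d_{h,g}=0$, then $f(g+h)^2=1$, which is impossible. Hence
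$$\omega_f(g,h)=\frac{e_{g,h}d_{g,h}+e_{h,g}d_{h,g}}{d_{g,h}^2+d_{h,g}^2}$$
is observable. The remaining values are $\omega_f(g,g)=\omega_f(g,h)\,\omega_f(g,g+h)$ and those with a zero argument, which equal 1. ∎

Put $u(\mathbf k)=\prod_iu_i(k_i)$ and $\widetilde P[\mathbf k,\mathbf g]=P[\mathbf k,\mathbf g]/u(\mathbf k)$.

**Proposition 4.2.** *Every entry of $\widetilde P$ is observable.*

*Proof.* Let $q_{\mathbf h,\mathbf g}$ be the coordinate with upper labels $\mathbf h$ and lower labels $\mathbf g$. By (2), the flattening $(q_{\mathbf h,\mathbf g})$ equals $\Gamma\widetilde P$, where
$$\Gamma[\mathbf h,\mathbf k]=u(\mathbf h)u(\mathbf k)\,\mathbb E[\chi_{\mathbf h}(Z)\chi_{\mathbf k}(Z)]=q_{\mathbf h+\mathbf k,\mathbf 0}\prod_i\omega_{u_i}(h_i,k_i).$$
The last expression is observable by Lemma 4.1. The middle expression shows that $\Gamma$ is a Gram matrix. It is positive definite, since the characters are linearly independent and $Z$ takes every value with positive probability. Thus $\Gamma^{-1}$ has observable entries, and so does $\widetilde P$. ∎

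### 4.3. Distinguishing the networks $\mathcal N_m$

We now consider only configurations with three tokens. Name the three colors $1,2,3$, and define the *class* of a configuration to be the sum of these names modulo 3. This sum is unrelated to addition in $G$. The color multisets of class 0 are $111,222,333,123$, and those of class 1 are $112,223,331$.

Write $Q_t(a,b;c)$ for the configuration with color $a$ on the first track of $Q_t$, color $b$ on the second, and color $c$ at $*$.

**Definition 4.3.** For $s\in\{0,1\}$, let $D_s$ be the principal minor of $\widetilde P$ indexed by the following 96 configurations of class $s$: the 90 in which $*$ is empty, and the six of the form $Q_1(a,b;c)$ with $a\le b$.

We will factor $D_0$ and $D_1$ in parallel. Call a factor *neutral* if it is positive and has the same value for $s=0$ and $s=1$. Two counts will show that most factors are neutral.

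(C1) Among the nine configurations of class $s$ on three given positions, each position has each color three times.

(C2) Among the six triples $(a,b;c)$ of class $s$ with $a\le b$, each pair $a\leq b$ occurs once and each value of $c$ occurs twice.

Fix $s$. Let $W=W_0\oplus W_1$ be the vector space with basis the configurations of class $s$, where $*$ is empty in $W_0$ and occupied in $W_1$. Between two blocks, position $i$ means track $i$ and position $*$ means the bond.

We first normalize the weights. For a vertex $v$ on a track, let $\gamma_v$ be the product of the track weights below $v$. If tokens can leave the track at $v$, multiply the weight of the edge by which they leave by $\gamma_v$. If they can join the track at $v$, divide the weight of the edge by which they join by $\gamma_v$. Then set all track weights to 1. By telescoping, the weight of a path from a lower leaf to some $v_i$ changes by a positive factor that depends only on $i$ and the color.

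In block $t$, we name the normalized weights of upward moves as follows, suppressing the index $t$:

- $x_1,x_2$ for the moves from the first and second track of $Q_t$ to $\beta_t$;
- $y_1,y_2$ for the moves from $\alpha'_t$ to the first and second track of $Q_{t+1}$;
- $\varepsilon$ for the move from $\beta_t$ to $\alpha'_t$;
- $z$ for the move along the lower bond to $\alpha'_t$.

Each is a positive function of the color. Define three linear maps by summing over all ways to move one token to an empty position:

| Map | Move | Weight |
|---|---|---|
| $M_t:W_0\to W_0$ | from $Q_t$ to $Q_{t+1}$ | $x_i\,\varepsilon\, y_j$ |
| $B_t:W_1\to W_0$ | from $*$ to $Q_{t+1}$ | $z\,y_j$ |
| $C_t:W_0\to W_1$ | from $Q_t$ to $*$ | $x_i$ |

Disjoint paths use each of $\alpha_t$ and $\beta_t$ at most once. The first move uses both vertices, the second uses only $\alpha_t$, and the third uses only $\beta_t$. A token on the lower bond must make the second move. Disjoint passage through block $t$ is therefore described by
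$$T_t=\begin{pmatrix}A_t&B_t\\ C_t&C_tB_t\end{pmatrix},\qquad A_t=I+M_t.$$
Since $M_t$ is nilpotent, $\det A_t=1$.

Let $E$ be the six-dimensional space with basis the symbols $[ab;c]=[ba;c]$ of class $s$. Define $\iota:W_0\oplus E\to W$ and $\pi:W\to W_0\oplus E$ to be the identity on $W_0$ and, for $a\le b$,
$$\iota[ab;c]=Q_1(a,b;c),\qquad \pi\,Q_{m+1}(a,b;c)=[ab;c].$$
Let $\pi$ vanish on the other configurations in $W_1$.

**Lemma 4.4.** *Up to a neutral factor, $D_s=\det(\pi T_m\cdots T_1\iota)$.*

*Proof.* By Lemma 3.1, the part of $\widetilde P$ indexed by configurations of class $s$ is obtained from $T_m\cdots T_1$ by relabeling and scaling the rows.

The relabeling sends track $i$ to position $i-2m$, so it sends $Q_{m+1}(a,b;c)$ to $Q_1(a,b;c)$. On the basis of $W_0$ it is a permutation of order dividing 5, and hence even.

The scaling comes from the normalization, the top bond and $u(\mathbf k)$. Each token contributes a positive factor that depends only on its position and color. By (C1) and (C2), the product of these factors over the 96 rows is neutral. ∎

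Next we factor each $T_t$ through $W_0\oplus E$. Define $K_t:W_1\to E$, $S_t:E\to E$ and $J_t:E\to W_1$ by
$$\begin{aligned}
K_t\,Q_t(a,b;c)&=x_1(a)x_2(b)z(c)\,[ab;c],\\
S_t\,[ab;c]&=\varepsilon(a)\,[ac;b]+\varepsilon(b)\,[bc;a],\\
J_t\,[ab;c]&=y_1(a)y_2(b)\,Q_{t+1}(a,b;c)+y_1(b)y_2(a)\,Q_{t+1}(b,a;c),
\end{aligned}$$
with $K_t$ zero on all other configurations.

**Lemma 4.5.** *We have $T_t=L_t\begin{pmatrix}A_t&0\\0&S_t\end{pmatrix}R_t$, where*
$$L_t=\begin{pmatrix}I&0\\ C_tA_t^{-1}&J_t\end{pmatrix},\qquad R_t=\begin{pmatrix}I&A_t^{-1}B_t\\0&K_t\end{pmatrix}.$$

*Proof.* Multiplying out, we must show that $C_tB_t-C_tA_t^{-1}B_t=J_tS_tK_t$. Three tokens cannot fit on $Q_{t+1}$, so $M_t^2B_t=0$. The left side is therefore $C_tM_tB_t$.

This product removes two tokens from $Q_t$, so it vanishes except on the configurations $Q_t(a,b;c)$. On such a configuration, it moves $c$ to either track of $Q_{t+1}$. It then moves one of $a,b$ to the other track of $Q_{t+1}$, and the remaining token to $*$. These are exactly the four terms of $J_tS_tK_t\,Q_t(a,b;c)$, with the same weights. ∎

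It follows that $\pi T_m\cdots T_1\iota$ is a product of square matrices on $W_0\oplus E$, and
$$\det(\pi T_m\cdots T_1\iota)=\det(\pi L_m)\,\det(R_1\iota)\,\prod_{t=1}^{m-1}\det(R_{t+1}L_t)\,\prod_{t=1}^m\det S_t.\tag{3}$$

**Lemma 4.6.** *The factors $\det(\pi L_m)$, $\det(R_1\iota)$ and $\det(R_{t+1}L_t)$ are neutral.*

*Proof.* The first two matrices are triangular. Their determinants are
$$8\prod_{a\le b}y_1(a)y_2(b)\qquad\text{and}\qquad\prod_{a\le b}x_1(a)x_2(b)z(c),$$
with weights from blocks $m$ and $1$, respectively. Both are neutral by (C2).

For the third, put $\widehat B=A_{t+1}^{-1}B_{t+1}$, $\widehat C=C_tA_t^{-1}$ and $H=\widehat C\widehat B$. Then
$$R_{t+1}L_t=\begin{pmatrix}I+\widehat B\widehat C&\widehat BJ_t\\ K_{t+1}\widehat C&K_{t+1}J_t\end{pmatrix}.$$
We have $\det(I+\widehat B\widehat C)=\det(I+H)$. When this is nonzero, we also have $I-\widehat C(I+\widehat B\widehat C)^{-1}\widehat B=(I+H)^{-1}$, and taking a Schur complement gives
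$$\det(R_{t+1}L_t)=\det(I+H)\,\det\big(K_{t+1}(I+H)^{-1}J_t\big).\tag{4}$$

Rotate the track labels so that $Q_t=(1,2)$, $Q_{t+1}=(3,4)$ and $Q_{t+2}=(5,1)$. Expanding the inverses in $H=C_tA_t^{-1}A_{t+1}^{-1}B_{t+1}$ writes $H$ as a signed sum over sequences of moves, made in this order:

1. one move from $*$ to $\{5,1\}$;
2. zero or more moves from $\{3,4\}$ to $\{5,1\}$;
3. zero or more moves from $\{1,2\}$ to $\{3,4\}$;
4. one move from $\{1,2\}$ to $*$.

Define the *height* of a configuration to be the number of tokens on track 5 minus the number on track 2. No move leaves track 5 or enters track 2, so no move lowers the height.

Consider a sequence that preserves the height. None of its moves involves track 5 or track 2. Its first move therefore fills track 1, after which no move of type 2 is possible. A move of type 3 would empty track 1 and leave no token for the last move. So the sequence simply takes the token at $*$ to an empty track 1 and back. Its weight $\lambda(c)$ is positive and depends only on that token's color $c$.

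Hence $I+H$ is triangular when configurations are ordered by height, and it is diagonal within each height. Its diagonal entry is $1+\lambda(c)$ if track 1 is empty and $*$ has color $c$, and is 1 if track 1 is occupied. By (C1), each color occurs in $3\binom42=18$ entries of the first kind. Thus
$$\det(I+H)=\prod_{c=1}^3(1+\lambda(c))^{18}$$
is neutral.

The image of $J_t$ is supported on the configurations $Q_{t+1}(a,b;c)$, and $K_{t+1}$ vanishes on all others. These configurations have height zero and leave track 1 empty. So $K_{t+1}(I+H)^{-1}J_t$ is diagonal, and its entry at $[ab;c]$ is
$$\frac{z(c)}{1+\lambda(c)}\Big(x_1(a)x_2(b)y_1(a)y_2(b)+x_1(b)x_2(a)y_1(b)y_2(a)\Big).$$
Here $x_1,x_2,z$ belong to block $t+1$ and $y_1,y_2$ to block $t$. The entry is a positive function of $c$ times a positive function of $\{a,b\}$. By (C2), the second factor in (4) is neutral too. ∎

Only the factors $\det S_t$ remain, and these depend on the class.

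**Lemma 4.7.** *Let $\Delta=\varepsilon(1)\varepsilon(2)\varepsilon(3)$. Then $\det S_t=16\Delta^2$ in class 0, and $\det S_t=-8\Delta^2$ in class 1.*

*Proof.* In class 0, each $[aa;a]$ is an eigenvector with eigenvalue $2\varepsilon(a)$, and these three eigenvalues multiply to $8\Delta$. On $[23;1],[13;2],[12;3]$ the matrix of $S_t$ is
$$\begin{pmatrix}0&\varepsilon(3)&\varepsilon(2)\\ \varepsilon(3)&0&\varepsilon(1)\\ \varepsilon(2)&\varepsilon(1)&0\end{pmatrix},$$
which has determinant $2\Delta$.

In class 1, the space $E$ is the sum of three invariant planes. They have bases $[aa;b],[ab;a]$ for $(a,b)=(1,2),(2,3),(3,1)$. On such a plane the matrix of $S_t$ is
$$\begin{pmatrix}0&\varepsilon(a)\\2\varepsilon(a)&\varepsilon(b)\end{pmatrix},$$
which has determinant $-2\varepsilon(a)^2$. ∎

**Remark.** If path families were counted with signs, as in Lindström's lemma [13], the terms of $C_tM_tB_t$ for tokens of one color would cancel in pairs. A Markov model counts them without signs, so they add. This is the source of the integer factors in Lemma 4.7.

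We can now prove the main theorem.

*Proof of Theorem 1.1.* Let $n=12$. Equation (3) and Lemmas 4.4, 4.6 and 4.7 show that $D_1\ne0$ and $D_0=(-2)^mD_1$ for all positive parameters on $\mathcal N_m$. By Proposition 4.2, the ratio $D_0/D_1$ is observable. It therefore equals $\Phi_0/\Phi_1$ for fixed polynomials $\Phi_0,\Phi_1$, where $\Phi_1$ is nonzero for all $m$ and all positive parameters.

Fix one of the three substitution models. Its positive parameters form a nonempty open subset of its real parameter space, so they are Zariski dense. Hence $\Phi_0-(-2)^m\Phi_1$ vanishes on $\mathcal V_{\mathcal N_m}$. For $m'\ne m$, this polynomial is nonzero at every distribution arising from positive parameters on $\mathcal N_{m'}$. No such distribution lies in $\mathcal V_{\mathcal N_m}$, and in particular $\mathcal V_{\mathcal N_{m'}}\not\subseteq\mathcal V_{\mathcal N_m}$. The structural claims follow from Lemma 2.2.

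For $n>12$, repeatedly add a new root whose children are the old root and a new leaf. The old root still has the uniform distribution, so the distribution on the original twelve leaves is unchanged. The same polynomials, applied to this marginal, prove the theorem. ∎

## 5. Discussion and Open Problems

We have shown that the poset of $n$-leaf network varieties has an infinite antichain when $n\geq12$, although its chains have bounded length. Consequently, for each $r$ there is a 12-leaf network whose variety differs from that of every network with at most $r$ reticulations. By Theorem 1.2, all but finitely many of the $\mathcal V_{\mathcal N_m}$ also differ from every orchard variety.

A finite set of polynomials has only finitely many vanishing patterns. So the finite distinguishing sets of invariants used for small networks in [1] have no analogue for all 12-leaf network varieties.

Theorem 1.1 identifies $m$ within the family $\{\mathcal N_m\}$ from the exact distribution. It does not distinguish $\mathcal N_m$ from every other network, and it gives no estimate of the number of sites needed in practice.

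We do not know whether twelve leaves are necessary. Under JC, the 3-leaf tree variety is a hypersurface in the four-dimensional affine space containing all 3-leaf models. Every 3-leaf network variety is irreducible and contains this hypersurface, so there are at most two such varieties. The least $n$ with an infinite JC poset therefore lies between 4 and 12.

**Question 5.1.** Does the 4-leaf poset of [9] remain finite when any number of reticulations is allowed?

Our proof uses three colors that tokens keep as they move. The two-state Cavender–Farris–Neyman model has only one color, while in the general Markov model colors are not preserved.

**Question 5.2.** Does either of these models have infinitely many network varieties on a fixed leaf set?
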